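# Computing on the Unseen: Sublinear Estimators for Composed Properties and Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant showed that entropy and other symmetric properties of a distribution on $k$ elements can be estimated from $O(k/\log k)$ samples, too few to learn the distribution. We show that this phenomenon requires neither symmetry nor additivity: it survives *composition*. Any property computed by $r$ rounds of coordinatewise Lipschitz maps, interleaved with arbitrary linear maps of bounded norm, can be estimated from $O(k/\log^{(r)}k)$ samples, where $\log^{(r)}$ is the $r$-fold iterated logarithm. This is optimal for every $r$.

We give two applications. First, the test loss that a support vector machine or a logistic regression would attain with $m$ labels can be predicted from $o(m)$ labels and $O(m)$ unlabeled points. This holds for every bounded kernel and every distribution on which the trained predictor has bounded mean square. For the support vector machine, we show that an iterated logarithm is the true form of the saving. Second, $o(k)$ samples suffice to estimate the $\ell_1$ distance from a distribution to any linear subspace, or to the mixtures of any $O(k)$ given distributions.

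The key step is an exact transformation, which turns a Gaussian-noised copy of a hidden vector into a Gaussian-noised copy of a slightly perturbed nonlinear image of that vector.

## 1 Introduction

How much of a computation can be carried out on data that one has mostly not seen? If the computation is an average of functions of individual probabilities, a great deal is known. Valiant and Valiant [22] showed that such averages can be recovered even when almost no individual term can be. They expressed the hope that this ability could serve as a component of larger learning systems.

Such systems, however, do not merely average. They apply a nonlinearity, mix the results, and repeat. Each stage needs the actual vector produced by the previous stage, and its histogram is no substitute. One might therefore expect sublinear estimation to end after the first stage. We show that it continues for any fixed number of stages, at the price of one logarithm per stage.

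Three questions illustrate the scope of the result. Each is posed for an arbitrarily small constant error.

- **Composed Properties:** How many samples from a distribution on $k$ elements are needed to estimate the average output of a given multi-stage computation on its probabilities?
- **Learning Curves:** How many labels must one collect in order to predict how well a classifier would perform if it were trained on $m$ labels?
- **Goodness of Fit:** Given $k$ known distributions on $k$ elements, how many samples from an unknown distribution are needed to estimate its distance from their best mixture?

The direct approaches use $\Theta(k)$, $\Theta(m)$ and $\Theta(k)$ observations, respectively. In each case we show that a vanishing fraction suffices.

### 1.1 Previous work: estimating properties, and estimating learnability

The bound $O(k/\log k)$ of [22] was refined to minimax rates for entropy [13, 26]. It was also attained by other general-purpose estimators of symmetric properties [2, 11]. Hao and Orlitsky [12] removed symmetry for additive properties $\sum_i f_i(p_i)$. Some further problems reduce to the symmetric case, such as monotonicity testing on bipartite posets of bounded degree [3]. Testing membership in a two-component mixture family is studied in [4]. We know of no earlier sublinear bound for general compositions, or for the distance to a general linear family.

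The analog of a learning curve in species discovery goes back to Good and Toulmin [10]. From $n$ samples, that curve can be extrapolated to order $n\log n$ and no further [19, 23]. In supervised learning, extrapolation usually relies on fitting a parametric curve; see the survey [25], and [27] for a recent approach that uses more of the labeled sample.

The closest result to our second question is due to Kong and Valiant [14], with related work in [24]. They estimate the accuracy of the best linear predictor from a number of examples sublinear in the dimension. They treat the squared loss under moment conditions, and classification when the features are Gaussian and the labels follow a logistic model. Their savings are polynomial. Ours are much smaller, but need no model for the features or the labels. The setting of cheap unlabeled data and costly labels is that of [6], although our labeled examples are simply random.

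Our tools also have antecedents. Deconvolution against a band-limited kernel is classical [21], and trigonometric approximation gives the logarithmic gain for nonsmooth functionals in Gaussian noise [16]. Randomized maps between statistical models appear as the rejection kernels of Brennan, Bresler and Huleihel [8]. Lou, Bresler and Pananjady [17, 18] construct such maps from signed kernels, including maps that transform a Gaussian mean, with a small error in total variation. Our transformation moves all of its error into a small perturbation of the hidden mean. The noise remains exactly Gaussian, at a level independent of the dimension, and this is what allows us to iterate.

### 1.2 Definitions and examples

We view $a\in(\mathbb R^q)^k$ as assigning a vector $a_i$ to each of $k$ *sites*. We write $|\cdot|$ for the Euclidean norm, and set
$$\|a\|=\Big(\frac1k\sum_i|a_i|^2\Big)^{1/2},\qquad \|a\|_1=\frac1k\sum_i|a_i|.$$
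Scalars are padded with zeros when a vector in $\mathbb R^q$ is required. We set $\log^{(0)}k=k$. The letter $g$ always denotes a standard Gaussian vector, independent of the other terms in the expression.

**Definition 1.** A *network* of depth $r$, width $q$ and gain $\beta\ge1$ is a map on $(\mathbb R^q)^k$ of the form
$$\phi_r\circ W_{r-1}\circ\phi_{r-1}\circ\cdots\circ W_1\circ\phi_1 .$$
Each $W_j$ is linear, with operator norm at most $\beta$. Each $\phi_j$ acts on site $i$ by a $\beta$-Lipschitz map $\phi_{j,i}:\mathbb R^q\to\mathbb R^q$. The *value* $F(a)$ of the network on input $a$ is the average, over the sites, of the first coordinate of its output.

The matrices $W_j$ may be dense, and need have no symmetry or randomness.

**Definition 2.** A *depth-$r$ property* of distributions on $[k]$ is a function $p\mapsto F(\sqrt{kp_1},\dots,\sqrt{kp_k})$, where $F$ is the value of a network of depth $r$.

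**Example 3.** The total variation distance to uniformity has depth one, with $\phi_1(a)=(1-a^2)_+$. If all nonzero probabilities are at least $1/k$, then so does the support size divided by $k$, with $\phi_1(a)=\min(a,1)$. Now suppose $\max_ip_i\le 10/k$, and let $W$ be a doubly stochastic matrix. The distance to uniformity of $Wp$ has depth two: compute $\min(a^2,10)$, apply $W$, and then apply $(1-x)_+$. In general this property is neither symmetric nor additive.

**Definition 4.** Let $(X,Y)\sim P$, where $X$ lies in the unit ball of a Hilbert space and $Y=\pm1$. Let $\ell(t)$ be the hinge loss $(1-t)_+$ or the logistic loss $\log(1+e^{-t})$. Given $\lambda>0$ and a training set $S$ of $Poi(m)$ independent examples, let $\hat w$ minimize
$$J(w)=\sum_{i\in S}\ell(Y_i\langle w,X_i\rangle)+\frac\lambda2|w|^2 .$$
The *learning curve* is $\mathrm{Risk}(m)=\mathrm E\,\ell(Y\langle\hat w,X\rangle)$, where $(X,Y)$ is a fresh example.

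### 1.3 Statement of Main Theorems

Throughout, "estimate" means with probability at least $0.9$.

**Theorem 1.** *For all $r,q,\beta$ there is a constant $C$ with the following property. For $\epsilon\in(0,1)$ and $k\ge k_0(r,q,\beta,\epsilon)$, every depth-$r$ property of width $q$ and gain $\beta$ can be estimated to within $\epsilon$, for every distribution on $[k]$, from a sample of size*
$$\frac{C}{\epsilon^2}\cdot\frac{k}{\log^{(r)}k}.$$

At $r=1$ this is the rate of [22]. The same method evaluates a network from a vanishing fraction of the entries of its input (Corollary 9), which leads to our second theorem.

**Theorem 2.** *For all $\epsilon,\lambda,B>0$ there are constants $h,C,m_0$ with the following property. For $m\ge m_0$, and for every $P$ with $\mathrm E\langle\hat w,X\rangle^2\le B$, one can estimate $\mathrm{Risk}(m)$ to within $\epsilon$ from $m/\log^{(h)}m$ labeled examples and $Cm$ unlabeled examples. For the logistic loss, the same holds for $\mathrm E\,\psi(Y\langle \hat w,X\rangle)$, for any given $1$-Lipschitz function $\psi$.*

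Thus, once enough labels have been collected, they reveal what a hundred times as many would achieve.

**Theorem 3.** *For all $\epsilon,\delta,A>0$ and $k\ge k_0(\epsilon,\delta,A)$, the following holds. Let $\mathcal M$ be any linear subspace of $\mathbb R^k$, or the convex hull of at most $Ak$ distributions on $[k]$. Then for every distribution $p$ on $[k]$, the distance $\min_{v\in\mathcal M}\sum_i|p_i-v_i|$ can be estimated to within $\epsilon$ from $\delta k$ samples.*

The iterated logarithms are inherent.

**Theorem 4.**

1. *For every $r$ there are $\beta,c>0$ such that, for all large $k$, some depth-$r$ property of width one and gain $\beta$ cannot be estimated to within $1/3$ from $ck/\log^{(r)}k$ samples.*
2. *Take the hinge loss, $\lambda=1$ and $B=2$. For every $h$ there is $\epsilon>0$ such that, for infinitely many $m$, $\mathrm{Risk}(m)$ cannot be estimated to within $\epsilon$ from $m/\log^{(h)}m$ labeled examples, even if the distribution of $X$ is known.*

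These are asymptotic statements, and we make no claim about practical sample sizes. The estimator of Theorem 3 takes exponential time, and we have not determined the optimal rate for that problem. We also do not know whether the bound $B$ or the unlabeled data can be removed from Theorem 2.

### 1.4 Outline

Section 2 describes the estimator, and Section 3 proves Theorem 1. Section 4 expresses convex programs as networks and proves Theorem 2. Section 5 proves Theorem 3, and Section 6 proves the lower bounds.

## 2 Computing on the unseen

Suppose that we observe $z+\sigma g$, with $\sigma$ large, and are interested in $\phi(z)$. Deconvolution gives a nearly unbiased estimate at each site. Its variance is enormous, but averaging over the sites removes the variance, and this handles one layer. The step cannot simply be repeated. The errors it leaves have a distribution that depends on the unknown $z$, so we no longer know what to deconvolve.

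Our remedy is to produce much more noise, but noise whose distribution is known exactly. We construct a random map that turns a draw of $z+\sigma g$ into a draw of
$$\phi(z+\eta\zeta)+\eta\xi+\sigma^+g, \tag{1}$$
where $\eta$ is small and $\sigma^+$ is exponential in $\sigma^2$. The perturbation $\zeta$ is band-limited, which ensures that such a map exists as a *signed* kernel. The perturbation $\xi$ is heavy-tailed, which makes that kernel *positive*. Linear maps are easy to apply under Gaussian noise. We can therefore follow a slightly perturbed run of the entire network, without ever learning its state.

### 2.1 The algorithm

Choose a function $f_0$ on $\mathbb R$ with $\int f_0^2=1$ whose Fourier transform is smooth, even, nonnegative and supported in $[-\frac12,\frac12]$. Then $f=f_0^2$ is an even Schwartz probability density. Its characteristic function $\hat f$ is nonnegative and supported in $[-1,1]$.

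Let $\zeta\in\mathbb R^q$ have independent coordinates with density $f$. Independently, let $\xi\in\mathbb R^q$ have density proportional to $(1+|x|)^{-d}$, where $d=q+3$. Both have finite second moments.

Fix $\eta\in(0,1]$. For $\sigma\ge1$, define:

- $\rho_\sigma$, the density of $\eta\xi+\sigma g$;
- $\kappa_\sigma$, the real Schwartz function with Fourier transform $\prod_{l=1}^q\hat f(\eta\omega_l)e^{\sigma^2\omega_l^2/2}$;
- $\sigma^+=\exp(C_1\sigma^2/\eta^2)$, for a sufficiently large constant $C_1=C_1(q,\beta)$.

Thus $\int\kappa_\sigma=1$, and the convolution of $\kappa_\sigma$ with the density of $\sigma g$ is the density of $\eta\zeta$. For a $\beta$-Lipschitz map $\phi:\mathbb R^q\to\mathbb R^q$, set
$$K_{\phi,\sigma}(y,x)=\int\kappa_\sigma(t)\,\rho_{\sigma^+}\big(x-\phi(y+t)\big)\,dt. \tag{2}$$
Lemma 6 shows that this is a probability density in $x$.

> **Algorithm 1.** EVALUATE UNSEEN
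>
> **Input:** A network, a parameter $\eta$, and an observation $Z\in(\mathbb R^q)^k$ with noise level $\sigma=\sigma_0\ge1$.
>
> For $j=1,\dots,r$:
> - Independently at each site $i$, replace $Z_i$ by a draw from $K_{\phi_{j,i},\sigma}(Z_i,\cdot)$. Set $\sigma\leftarrow\sigma^+$, and call this value $\sigma_j$.
> - If $j<r$, set $Z\leftarrow W_jZ+\sigma(\beta^2I-W_jW_j^{\mathsf T})^{1/2}g$, and then $\sigma\leftarrow\beta\sigma$.
>
> **Output:** $\hat F$, the average of the first coordinates of $Z_1,\dots,Z_k$.

## 3 Proof of Theorem 1

### 3.1 One layer

We first show that a small heavy-tailed perturbation makes a wide Gaussian nearly invariant under translation, uniformly into its tails.

**Lemma 5.** *There is $\sigma_*=\sigma_*(q)$ such that, if $\sigma\ge\max(\sigma_*,1/\eta)$, then for all $x,t\in\mathbb R^q$,*
$$\frac{\rho_\sigma(x+t)}{\rho_\sigma(x)}\le(1+|t|/\eta)^d,\qquad \left|\frac{\rho_\sigma(x+t)}{\rho_\sigma(x)}-1\right|\le\frac{2|t|}{\sqrt\sigma}(1+|t|/\eta)^d .$$

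*Proof.* Let $\chi$ and $\gamma$ be the densities of $\eta\xi$ and $\sigma g$. The triangle inequality gives $\chi(x+t)\le(1+|t|/\eta)^d\chi(x)$. Convolving with $\gamma$ proves the first bound.

For the second, note that
$$|\nabla\rho_\sigma(x)|\le\int\frac{|s|}{\sigma^2}\gamma(s)\chi(x-s)\,ds .$$
The region $|s|\le\sigma^{3/2}$ contributes at most $\sigma^{-1/2}\rho_\sigma(x)$. Elsewhere we use $\chi(x-s)\le(1+\sigma|s|)^d\chi(x)$ and the Gaussian tail bound. For large $\sigma$, these give a contribution of at most $e^{-\sigma/4}\chi(x)$.

Restricting the convolution to $|s|\le\sigma$ shows that $\rho_\sigma(x)\ge c_q(1+\sigma^2)^{-d}\chi(x)$ for a constant $c_q>0$. Hence $|\nabla\rho_\sigma|\le2\sigma^{-1/2}\rho_\sigma$ once $\sigma\ge\sigma_*$. Integrate this along the segment from $x$ to $x+t$, and apply the first bound. $\square$

**Lemma 6.** *For each $y$, the function $K_{\phi,\sigma}(y,\cdot)$ is a probability density, lying between $\frac12$ and $\frac32$ times $\rho_{\sigma^+}(\cdot-\phi(y))$. For every $z\in\mathbb R^q$, a draw from $K_{\phi,\sigma}(z+\sigma g,\cdot)$ has exactly the distribution (1).*

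*Proof.* We have $\kappa_\sigma(t)=\eta^{-q}\prod_l\kappa(t_l/\eta)$, where $\hat\kappa(\omega)=\hat f(\omega)e^{\sigma^2\omega^2/(2\eta^2)}$. The function $\hat\kappa$ is supported in $[-1,1]$, and its $n$th derivative is $O_n(e^{\sigma^2/\eta^2})$. Therefore $|\kappa(t)|\le O_n(e^{\sigma^2/\eta^2})(1+|t|)^{-n}$ for every $n$, and
$$\int|\kappa_\sigma(t)|(1+|t|/\eta)^{d+1}dt\le C_qe^{q\sigma^2/\eta^2}.$$
Since $\int\kappa_\sigma=1$ and $|\phi(y+t)-\phi(y)|\le\beta|t|$, Lemma 5 gives
$$\left|\frac{K_{\phi,\sigma}(y,x)}{\rho_{\sigma^+}(x-\phi(y))}-1\right|\le\frac{2\beta^{d+1}C_qe^{q\sigma^2/\eta^2}}{\sqrt{\sigma^+}}\le\frac12,$$
provided $C_1$ is large enough. Thus the kernel is positive. By (2), it integrates to one in $x$.

Finally, averaging (2) over $y=z+\sigma g$ convolves $\kappa_\sigma$ with the density of $\sigma g$. Hence
$$\mathrm E\,K_{\phi,\sigma}(z+\sigma g,x)=\mathrm E\,\rho_{\sigma^+}\big(x-\phi(z+\eta\zeta)\big),$$
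which is the density of (1). $\square$

### 3.2 All layers

**Proposition 7.** *There is $C_2=C_2(r,q,\beta)$ with the following property. If the input to Algorithm 1 is distributed as $z+\sigma_0g$, with $z$ possibly random, then for every fixed $a$,*
$$\mathrm E|\hat F-F(a)|\le C_2\Big(\eta+\sqrt{\mathrm E\|z-a\|^2}\Big)+\frac{\sigma_r}{\sqrt k}.$$

*Proof.* We claim that, after every step, $Z$ is distributed as $z'+\sigma g$ for some random $z'$ independent of $g$. Suppose this holds, and condition on $z'$, so that the sites are independent. By Lemma 6, a sitewise step preserves the claim. It replaces $z'$ by $\phi_j(z'+\eta\zeta)+\eta\xi$, with fresh copies of $\zeta,\xi$ at each site. A linear step replaces $z'$ by $W_jz'$, and makes the noise covariance exactly $\beta^2\sigma^2I$.

Let $a'$ be the state of the unperturbed network on input $a$ at the same step, and let $e=(\mathrm E\|z'-a'\|^2)^{1/2}$. A sitewise step increases $e$ to at most $\beta e+O_q(\beta\eta)$. A linear step increases it to at most $\beta e$. At the end, $\hat F$ is distributed as the average first coordinate of $z'$, plus a Gaussian of variance $\sigma_r^2/k$. $\square$

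The noise levels satisfy $\sigma_{j+1}\le\exp(C_1\beta^2\sigma_j^2/\eta^2)$. For fixed $r,q,\beta,\eta$ and all large $m$, induction on $j$ therefore gives
$$\sigma_1^2\le\sqrt{\log^{(r-1)}m}\quad\Longrightarrow\quad\sigma_j^2\le\sqrt{\log^{(r-j)}m}\quad(1\le j\le r). \tag{3}$$
In particular, $\sigma_r\le m^{1/4}$ in this case.

### 3.3 From samples to Gaussian observations

**Lemma 8.**

1. *A draw from $Poi(\delta a^2)$ can be transformed, without knowing $a\ge0$, into a draw of $a\vartheta+g/\sqrt{2\delta}$ in $\mathbb R^2$, where $\vartheta$ is uniform on the unit circle.*
2. *Suppose $a\in[-1,1]$ is revealed with probability $\delta$ and is otherwise erased. This observation can be transformed into a draw of $a+\eta\xi+\sigma_0g$, with $\sigma_0=O_{q,\eta}(\delta^{-2})$.*

*Proof.* For the first part, let $N$ be the Poisson count. A $\chi^2$ variable with $2N+2$ degrees of freedom is, unconditionally, a noncentral $\chi^2_2$ variable with parameter $2\delta a^2$. Divide it by $2\delta$, take the square root, and attach a uniformly random direction. The result has the required radial distribution and is invariant under rotations.

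For the second part, write $\rho=\rho_{\sigma_0}$. If $a$ is erased, draw from $\rho$. If it is revealed, draw from $\rho+\delta^{-1}(\rho(\cdot-a)-\rho)$. By Lemma 5, this function is nonnegative for some $\sigma_0=O_{q,\eta}(\delta^{-2})$. The overall density is $\rho(\cdot-a)$. $\square$

*Proof of Theorem 1.* Let $n$ be the stated sample size. We use $Poi(n/2)$ of the samples, which is possible with probability $1-o(1)$. The counts are then independent, with distributions $Poi(\delta a_i^2)$, where $\delta=n/(2k)$ and $a_i=\sqrt{kp_i}$.

We may assume $q\ge2$. Apply Lemma 8 at each site, and fill any remaining coordinates with pure noise. This gives a Gaussian observation of $(a_i\vartheta_i)_i$ with $\sigma_0^2=k/n$. Replace each $\phi_{1,i}(z)$ by $\phi_{1,i}(|z|)$. The modified network has the same gain, and its value is $F(a)$ for every choice of the $\vartheta_i$.

Take $\eta=\epsilon/(40C_2)$. Since $\sigma_0^2=\epsilon^2\log^{(r)}k/C$, a sufficiently large $C(r,q,\beta)$ ensures the hypothesis of (3) with $m=k$. Proposition 7, applied conditionally on the $\vartheta_i$, bounds the expected error by $\epsilon/40+k^{-1/4}$. Markov's inequality completes the proof. $\square$

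**Corollary 9.** *Fix $r,q,\beta,\epsilon$, and let $m$ be sufficiently large. Suppose each entry of $a\in[-1,1]^k$ is revealed independently with probability $1/\log^{(r+1)}m$. Then the value $F(a)$ of any network with these parameters can be estimated with expected error at most $\epsilon+m^{1/4}/\sqrt k$.*

*Proof.* The second part of Lemma 8 gives $\sigma_0^2=O((\log^{(r+1)}m)^4)=o(\log^{(r)}m)$. Apply (3) and Proposition 7, with $\eta$ a small constant. $\square$

## 4 Learning curves

### 4.1 Convex programs are networks

Call $\psi:\mathbb R^2\to\mathbb R$ *$L$-regular* if it is $L$-Lipschitz in its first argument, and the functions $\psi(0,\cdot)$ and $\psi(u,\cdot)-\psi(u',\cdot)$, for $|u-u'|\le1$, are $L$-Lipschitz.

**Lemma 10.** *Let $Q$ be a nonnegative quadratic form on a subspace of $\mathbb R^k$, extended by $+\infty$ outside that subspace. Let $\ell_i,\psi_i$ be $L$-regular, with $\ell_i$ convex in its first argument. For $\mu>0$, let $u^*$ minimize*
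$$\frac1k\sum_i\ell_i(u_i,a_i)+Q(u)+\frac\mu2\|u\|^2 .$$
*As functions of $a$, both the minimum value and $\frac1k\sum_i\psi_i(u_i^*,a_i)$ are uniformly within $\epsilon$ of values of networks whose depth, width and gain depend only on $L,\mu,\epsilon$.*

*Proof.* Let $\bar\ell_i(u,a)$ be the average of $\ell_i(\cdot,a)$ over $[u-\gamma/2,u+\gamma/2]$, where $\gamma\le1$ is small. Then $|\bar\ell_i-\ell_i|\le L\gamma$. The derivative $\bar\ell_i'$ with respect to $u$ is bounded by $L$, nondecreasing in $u$, and $(2L/\gamma)$-Lipschitz in each argument.

Let $\bar u$ be the minimizer for the smoothed losses. Comparison with $u=0$ gives $\|\bar u\|,\|u^*\|\le2L/\mu$. Strong convexity gives $\|\bar u-u^*\|^2\le4L\gamma/\mu$.

Put $s=\gamma/(2L)$, and let $\Pi v$ be the minimizer of $\frac12\|u-v\|^2+sQ(u)+\frac{s\mu}2\|u\|^2$. Whatever $Q$ is, $\Pi$ is linear and has norm at most $1/(1+s\mu)$. The proximal gradient step
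$$u\ \mapsto\ \Pi\big[(u_i-s\bar\ell_i'(u_i,a_i))_i\big]$$
fixes $\bar u$ and contracts distances by the factor $1/(1+s\mu)$. If $a$ is carried in a second coordinate, this step is one layer of a network. Starting from $u=0$, a bounded number of layers thus approximates $\bar u$ to any fixed accuracy.

For the average of the $\psi_i$, append a layer that clips $u_i$ to $[-T,T]$ and applies $\psi_i$. This layer is Lipschitz by regularity. The clipping changes the average at $u^*$ by at most $L\|u^*\|^2/T$, which is small for large $T$.

For the minimum value, differentiate the smoothed objective at $t\bar u$ with respect to $t$, at $t=1$. The derivative vanishes, so the smoothed minimum equals
$$\frac1k\sum_i\Big(\bar\ell_i(\bar u_i,a_i)-\frac{\bar u_i}2\bar\ell_i'(\bar u_i,a_i)\Big).$$
Clipping again makes the summand Lipschitz, at a cost of at most $2L\|\bar u\|^2/T$. Choose $\gamma$ first, then $T$, then the number of layers. $\square$

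### 4.2 Proof of Theorem 2

Constants in this proof may depend on $\lambda$ and $B$. Consider a training set $S$ and an independent test set $S'$, each of $Poi(m)$ examples. These $k=|S|+|S'|$ examples are our sites. All their features will be known, but only a few of their labels. Write $u_i(w)=\langle w,X_i\rangle$ and $\hat u_i=u_i(\hat w)$.

We use the standard Poisson identity
$$\mathrm E\sum_{e\in S}G(e,S)=m\,\mathrm E\,G(e',S\cup\{e'\}), \tag{4}$$
where $e'$ is a fresh example. By strong convexity, adding one example moves $\hat w$ by at most $1/\lambda$, as in [7]. Hence
$$\mathrm E\,\frac1m\sum_{S\cup S'}\hat u_i^2\le(\sqrt B+1/\lambda)^2+B=O(1). \tag{5}$$

**An unbiased statistic.** For the logistic loss, we may assume $|\psi(0)|\le1$. Set
$$T(w)=\frac1m\sum_{S'}\psi(Y_iu_i(w)).$$
Then $\mathrm E\,T(\hat w)$ is the desired quantity, and $\psi=\ell$ gives the risk.

For the hinge loss, set
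$$T(w)=\frac1m\sum_S\max(1,Y_iu_i(w))-\frac1m\sum_{S'}Y_iu_i(w).$$
We claim that the quantity $\max(1,\text{margin})$ at an example is the same whether or not that example is used in training. If its margin is at least one when it is left out, then adding it does not change the minimizer. If its margin exceeds one when it is included, then removing it does not change the minimizer. In the remaining case both margins are at most one. This proves the claim. Since $\ell(t)=\max(1,t)-t$, identity (4) gives $\mathrm E\,T(\hat w)=\mathrm{Risk}(m)$.

**Adding a small penalty.** Let $\tilde w$ minimize $J(w)+\frac\mu2\sum_{S\cup S'}u_i(w)^2$, where $\mu\le1$. Put $\tilde u_i=u_i(\tilde w)$, $v=\tilde w-\hat w$ and $\Delta=(J(\tilde w)-J(\hat w))/m$. Comparing the two objectives and using (5), we obtain
$$\sum\tilde u_i^2\le\sum\hat u_i^2,\qquad \frac{\lambda|v|^2}{2m}\le\Delta,\qquad \mathrm E\Delta=O(\mu). \tag{6}$$
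We show that $\mathrm E|T(\tilde w)-T(\hat w)|\to0$ as $\mu\to0$, uniformly in $P$ and $m\ge1$.

*Hinge loss.* Let $b=\frac1m(\sum_SY_iX_i-\sum_{S'}Y_iX_i)$, so that $\mathrm E|b|^2\le2/m$. Then
$$T(\tilde w)-T(\hat w)=\Delta-\frac\lambda{2m}\langle v,\tilde w+\hat w\rangle+\langle v,b\rangle .$$
Both $|\hat w|^2$ and $|\tilde w|^2$ are at most $2|S|/\lambda$, by comparison with $w=0$. By (6) and Cauchy–Schwarz, the expected absolute value of the difference is $O(\sqrt\mu)$.

*Logistic loss.* Write $d_i=\langle v,X_i\rangle$, and let $c_M>0$ be the minimum of $\ell''$ on $[-M,M]$. Expanding $J$ about its minimizer shows that $m\Delta\ge\frac{c_M}2\sum d_i^2$, where the sum is over training points with $|\hat u_i|,|\tilde u_i|\le M$. By (5) and (6),
$$\mathrm E\,\frac1m\sum_S\min(1,d_i^2)=O(\mu/c_M+M^{-2}).$$
As $M$ is arbitrary, the left side tends to zero with $\mu$.

Given $S\cup S'$, membership in $S$ is decided by independent fair coins. The contraction inequality for Rademacher averages [15] therefore gives
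$$\mathrm E\sup_{|v'|^2\le m\sqrt\mu}\ \frac1m\Big(\sum_{S'}-\sum_S\Big)\min(1,\langle v',X_i\rangle^2)\le3\mu^{1/4}.$$
By (6), the event $|v|^2>m\sqrt\mu$ has probability $O(\sqrt\mu)$. Hence $\mathrm E\frac1m\sum_{S'}\min(1,d_i^2)$ also tends to zero.

For any $\tau\in(0,1)$ we have $|d|\le\tau+\tau d^2+\tau^{-1}\min(1,d^2)$. Moreover $\mathrm E\frac1m\sum d_i^2=O(1)$, by (5) and (6). Thus $\mathrm E\frac1m\sum_{S'}|d_i|\to0$, as required.

**The estimator.** Fix $\mu$ so that $\mathrm E|T(\tilde w)-T(\hat w)|\le\epsilon/100$. The vector $\tilde u$ solves a program of the form in Lemma 10. Here $a_i=Y_i$, the loss is zero on $S'$, and
$$Q(u)=\min\{\lambda|w|^2/(2k):u(w)=u\}.$$
This $Q$ depends only on the features.

A $1$-Lipschitz function $\psi(au)$ of the margin, defined for $a=\pm1$, has the $1$-regular extension $\frac{1+a}2\psi(u)+\frac{1-a}2\psi(-u)$, with $a$ clipped to $[-1,1]$. The extension preserves convexity in $u$. By Lemma 10, $\frac mkT(\tilde w)$ is therefore approximated, to any fixed accuracy, by a known network of constant depth $r$ whose input is the label vector.

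Fill each site with a labeled example with probability $1/\log^{(r+1)}m$, and with an unlabeled example otherwise. For large $m$, Corollary 9 yields an estimate of $T(\tilde w)$ with expected error at most $\epsilon/100$.

Finally, $|T(\hat w)|\le\frac1m\sum_{S\cup S'}(1+|\hat u_i|)$. By (5) and Hölder's inequality, this has a bounded moment of order $3/2$. The average of a sufficiently large constant number of independent copies of $T(\hat w)$ is thus within $\epsilon/2$ of its mean, with probability $0.99$. We repeat the whole procedure that many times and average the estimates. By Markov's inequality, the total error is at most $\epsilon$ with probability at least $0.95$. With probability $1-o(1)$, we use $O(m)$ unlabeled examples and at most $m/\log^{(r+2)}m$ labeled ones. $\square$

## 5 Distance to a linear model

The obstacle to applying Lemma 10 here is that a closest point in $\ell_1$ may have an enormous $\ell_2$ norm. We will guess its large part from a short list, and optimize over the remainder. This requires an estimator reliable enough for a union bound, together with a covering lemma.

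### 5.1 Exponentially small failure probability

**Lemma 11.** *Fix $r,q,\beta,\sigma_0,\epsilon$. There is $c>0$ such that, for all large $k$, every network with these parameters has an estimator $\bar F$ satisfying, for all $a$,*
$$\Pr\big[|\bar F(a+\sigma_0g)-F(a)|>\epsilon\big]\le e^{-ck}.$$

*Proof.* Let $\bar F(Z)$ be the expected output of Algorithm 1 on input $Z$. For small $\eta$ and large $k$, Proposition 7 shows that $\bar F$ has error at most $\epsilon/2$ with probability at least $1/2$. It suffices to find $t>0$, independent of $k$ and of the network, such that $\|Z-Z'\|\le t$ implies $|\bar F(Z)-\bar F(Z')|\le\epsilon/2$. The Gaussian isoperimetric inequality [15] then bounds the failure probability by $e^{-t^2k/(2\sigma_0^2)}$.

Write $K=K_{\phi,\sigma}$. We claim that draws from $K(y,\cdot)$ and $K(y',\cdot)$ can be coupled with mean squared distance $O(|y-y'|+|y-y'|^2)$. If $|y-y'|\ge1$, the independent coupling works, by Lemma 6. If $|y-y'|\le1$, write $K(y,x)=\int\kappa_\sigma(s-y)\rho_{\sigma^+}(x-\phi(s))\,ds$. The first bound of Lemma 5 and the rapid decay of $\nabla\kappa_\sigma$ give
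$$|K(y,x)-K(y',x)|\le O(|y-y'|)\,\rho_{\sigma^+}(x-\phi(y)).$$
The maximal coupling costs at most $2\int|x-\phi(y)|^2|K(y,x)-K(y',x)|\,dx=O(|y-y'|)$. This proves the claim.

Use these couplings at every site, and use common noise in the linear steps. Each step changes the expected squared distance $e$ between the two runs to at most $O(\sqrt e+e)$. There are boundedly many steps, so the required $t$ exists. $\square$

### 5.2 A covering lemma

The following energy argument is in the spirit of the strong regularity lemma [5]. The number of integer vectors in $\mathbb R^k$ whose absolute entries sum to at most $2k/M$ is at most $e^{k\,\omega(M)}$, for a function $\omega(M)$ that tends to zero as $M\to\infty$.

**Lemma 12.** *Let $\tau\in(0,1)$. Let $M_1,M_2,\dots$ be positive integers such that $M_{j+1}$ is a multiple of $M_j$ and $M_{j+1}\ge M_j/\tau$. There is $j^*$, depending only on these numbers, with the following property.*

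*Every affine subspace $V\subseteq\mathbb R^k$ contains lists $\mathcal C_1,\dots,\mathcal C_{j^*}$, with $|\mathcal C_j|\le e^{k\,\omega(M_{j+1})}$, such that each $u\in V$ with $\|u\|_1\le2$ satisfies*
$$\|u-c-v\|_1\le7\tau$$
*for some $j\le j^*$, some $c\in\mathcal C_j$, and some $v\in V-V$ with $\|v\|\le2M_j$.*

*Proof.* Set $b_1=1$ and $b_{t+1}=b_t+\lceil M_{b_t}^2/\tau^2\rceil+1$. Let $U_t$ consist of those $u\in V$ with $\|u\|_1\le2$ whose entries of magnitude in $[M_{b_t},M_{b_{t+1}})$ contribute at most $\tau$ to $\|u\|_1$. Every $u$ under consideration lies in $U_t$ for some $t\le\lceil2/\tau\rceil$.

Fix such a $t$, and write $b=b_t$ and $b'=b_{t+1}$. Split each $u\in U_t$ into low, middle and high parts, by comparing the magnitudes of its entries with $M_b$ and $M_{b'}$.

For $b\le j<b'$, partition $U_t$ into *level-$j$ cells* according to the vector $u/M_j$, rounded toward zero. There are at most $e^{k\,\omega(M_j)}$ cells, and each lies within a cell of the next level. Two vectors in a level-$j$ cell differ by at most $2M_j$ in every entry, and their high parts have the same support.

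For each cell, take the closed convex hull of the triples (low, middle, high) of its members. Choose a triple in this hull whose low part has the least norm $\|\cdot\|$. The sum of that triple lies in $V$, and we call it the *center* of the cell. For $b\le j\le b'-2$, let $\mathcal C_j$ be the set of centers at level $j+1$. Lists not defined in this way for any $t$ are empty.

Given $u\in U_t$, let $c_j$ be the center of its level-$j$ cell, and let $l_j$ be the low part of the corresponding triple. The hulls are nested, so minimality gives
$$\|l_j-l_{j+1}\|^2\le\|l_j\|^2-\|l_{j+1}\|^2 .$$
Since $\|l_b\|\le M_b$, some $j\le b'-2$ has $\|l_j-l_{j+1}\|\le\tau$.

For this $j$, the two middle parts differ by at most $2\tau$ in $\|\cdot\|_1$. The two high parts occupy at most a $2/M_{b'}$ fraction of the sites, and differ there by at most $2M_{j+1}\le2\tau M_{b'}$. Hence $\|c_j-c_{j+1}\|_1\le7\tau$. Take $c=c_{j+1}$ and $v=u-c_j$. $\square$

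### 5.3 Proof of Theorem 3

Assume $\epsilon,\delta\le1$, and put $\tau=\epsilon/20$.

**Flattening.** We first use the device of Diakonikolas and Kane [9]. Draw $Poi(\delta k/4)$ samples, and split each element that was seen $N_i$ times into $N_i+1$ equal parts. Do this both in $p$ and in every member of $\mathcal M$. This preserves $\ell_1$ distances, and we can sample from the new $p$. With probability $1-o(1)$, the new domain has size $k'\le2k$.

Since $\mathrm E[1/(N_i+1)]\le1/\mathrm EN_i$, the new distribution has $\mathrm E\sum p_i^2\le4/(\delta k)$. With probability at least $0.99$, we therefore have $\sum p_i^2\le400/(\delta k)$. Condition on these events.

**A convex program.** If $\mathcal M$ is a subspace, use $n=k'$ sites and let $V=\mathcal M$. Otherwise, let the $s\le Ak$ given distributions be the columns of a matrix $E$. Use $n=k'+s$ sites, and let
$$V=\Big\{n(E\pi,\pi):\pi\in\mathbb R^s,\ \sum\nolimits_j\pi_j=1\Big\}.$$
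Assign the loss $|np_i-u_i|$ to each of the first $k'$ sites, and the loss $2\max(0,-u_i)$ to each of the others.

The minimum average loss over $V$ is the desired distance. Indeed, replacing $\pi$ by its normalized positive part moves $E\pi$, in $\ell_1$, by at most twice the negative mass of $\pi$. In both cases, some minimizer has $\|u\|_1\le2$.

Put $a_i=\sqrt{np_i}$ on the first $k'$ sites, and $a_i=0$ elsewhere. In the losses, replace $np_i$ by $\min(a_i^2,T)$. This changes the average loss by at most $n\sum p_i^2/T$, which is at most $\tau$ for a large constant $T$. Call the resulting average loss $\mathcal L(u)$. It is $2$-Lipschitz in $\|\cdot\|_1$. Its terms are $L$-regular for a constant $L$, and remain so after any translation of $u$.

**The estimator.** Using $Poi(\delta k/4)$ further samples, apply Lemma 8 as in the proof of Theorem 1. This gives a single Gaussian observation at a constant noise level. For $c\in V$, define
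$$D(c,M)=\min_{v\in V-V}\Big(\mathcal L(c+v)+\frac{\tau\|v\|^2}{4M^2}\Big).$$
By Lemmas 10 and 11, the observation lets us estimate $D(c,M)$ to within $2\tau$, with failure probability $e^{-\gamma(M)n}$. The constant $\gamma(M)>0$ does not depend on $c$ or $V$.

Choose the sequence in Lemma 12 so that $\omega(M_{j+1})\le\gamma(M_j)/2$. Output the least estimate of $D(c,M_j)$ over all $j\le j^*$ and $c\in\mathcal C_j$. By a union bound, all of these estimates are accurate with probability $1-o(1)$.

Each $D(c,M_j)$ is at least $\min_V\mathcal L$, and so is at least the desired distance minus $\tau$. By Lemma 12, one of them is at most the desired distance plus $\tau+14\tau+\tau$. The total error is at most $18\tau<\epsilon$. $\square$

## 6 Lower bounds

We construct an encoding of a bit that one layer can decode, but that makes the bit exponentially harder to see. Its use of the Hadamard transform followed by randomized rounding resembles the Forrelation distribution [1, 20].

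### 6.1 Hiding a bit

The *advantage* of a channel with input $\pm1$ is the total variation distance between its two output distributions. A channel of advantage at most $\delta$ can be simulated from one that reveals its input with probability $\delta$ and otherwise erases it. In this section, *error* means the root mean square error, taken over both the randomness and the entries.

For $b=\pm1$, let $\nu_b$ have density $(1+b\sin2z)f(z)$. These are probability distributions with mean zero, and their characteristic functions agree on $[-1,1]$. Under $\nu_b$, the mean of $\operatorname{sign}z$ is $b\theta$, where
$$\theta=2\int_0^\infty f(z)\sin2z\,dz=\frac1\pi\int_{-1}^1\frac{2\hat f(\omega)}{4-\omega^2}\,d\omega>0 .$$

Let $\alpha\in(0,1]$ and $R\ge\alpha^{-6}$, and let $N\ge1/\alpha$ be a power of four. Let $H$ be the symmetric orthogonal Hadamard matrix, whose entries are $\pm N^{-1/2}$. To *encode* $b$, draw $z_1,\dots,z_N$ independently from $\nu_b$, and set $x=Hz$. Then, for each $l\le N$, output $R$ independent bits with mean $\sin(\alpha x_l)$. We call these $NR$ bits a *block*.

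**Lemma 13.**

1. *Suppose the output bits are observed independently, through a channel of advantage $\delta\le1/(e^2R\sqrt N)$. Then the resulting channel for $b$ has advantage at most $e^{-\sqrt N}$.*
2. *Encode any collection of bits, and suppose we have estimates of the output bits with error at most $\alpha^3$. In each block, average the $R$ estimates for each $l$, and apply $\alpha^{-1}H$. Repeat all the resulting entries equally often, and let $\tilde z$ be within error $\alpha^3$ of this vector. Let $\psi$ have entries in $[-1,1]$, equal to $\operatorname{sign}\tilde z$ wherever $|\tilde z|>\alpha$. Then the block averages of $\psi/\theta$ estimate the encoded bits with error at most $C_0\sqrt\alpha$, for an absolute constant $C_0\ge1$.*

*Proof.* The expectation of a product of $t$ distinct output bits is a linear combination of terms $\mathrm E\exp(\mathrm i\alpha\langle Hv,z\rangle)$, with $\sum_l|v_l|\le t$. If $t\le\sqrt N$, then every entry of $\alpha Hv$ lies in $[-1,1]$, so the expectation does not depend on $b$. Thus any $\sqrt N$ output bits have a joint distribution that does not depend on $b$. The probability that more than this many are revealed is at most $(eR\delta\sqrt N)^{\sqrt N}\le e^{-\sqrt N}$.

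For the second part, $\mathrm E\,x_l^6=O(1)$, so $\alpha^{-1}\sin(\alpha x)$ approximates $x$ with error $O(\alpha^2)$. Averaging $R$ bits recovers their mean with error at most $\alpha^3$. As $Hx=z$, it follows that $\tilde z$ approximates $z$ with error $O(\alpha^2)$.

Now $\psi=\operatorname{sign}z$ unless $|z|\le2\alpha$ or $|\tilde z-z|>\alpha$. These exceptions form an expected fraction $O(\alpha)$ of the entries. Finally, the block average of $\operatorname{sign}z$ approximates $b\theta$ with error at most $N^{-1/2}\le\sqrt\alpha$. $\square$

**The tower.** Fix $r$. Let $\alpha_r^3=0.1$, and choose $\alpha_{r-1},\dots,\alpha_1$ in turn so that $C_0\sqrt{\alpha_j}\le\alpha_{j+1}^3$. Let $R_j\ge\alpha_j^{-6}$ be constants. For large $k$, choose powers of four $N_j$, for $j<r$, and numbers $\delta_j$, for $j\le r$, with
$$2\log^{(r-j)}k\le\sqrt{N_j}<4\log^{(r-j)}k,\qquad \delta_j=(\log^{(r-j)}k)^{-2}.$$
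Level $r$ consists of at most $k$ copies of a uniformly random secret bit $s$. Level $j$ is obtained by independently encoding each bit of level $j+1$, with parameters $(\alpha_j,R_j,N_j)$. Each copy of $s$ has polylogarithmically many descendants.

Suppose the level-1 bits are observed independently, with advantage at most $\delta_1$. By Lemma 13 and induction, each level-$j$ bit is then observed with advantage at most $\delta_j$. Hence $s$ is observed with advantage at most $k\delta_r=1/k$.

On the other hand, given level 1 with error at most $\alpha_1^3$, applying the decoding step $r-1$ times recovers level $r$ with error at most $0.1$.

### 6.2 Proof of Theorem 4, part 1

Give each level-1 bit $b$ a constant number $R_0$ of domain elements. Use as many copies of $s$ as fit in $[k]$, and give probability zero to the $o(k)$ elements left over. For each element $i$ assigned to $b$, draw $t_i$ from the density $(1+b\cos2t)f(t)$. Let $p_i$ be proportional to $t_i^2$.

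Under either value of $b$, we have $\mathrm E[2\cos2t_i]=b$ and $\mathrm E\,t_i^2=m_2$, where $m_2=\int t^2f(t)\,dt$. Consequently, with high probability, $\sqrt{kp_i}=(1+o(1))|t_i|/\sqrt{m_2}$, with the same factor for all $i$.

Take $\phi_1(a)=2\cos(2\sqrt{m_2}\,a)$. For large $R_0$, averages of this layer recover level 1 as accurately as required, up to the negligible normalizing factor. Each decoding step consists of a linear map of norm at most $1/\alpha_j$, followed by the sitewise map $z\mapsto\theta^{-1}\max(-1,\min(1,z/\alpha_j))$. In the linear map, the entries are repeated evenly over the sites descended from their block. We obtain a depth-$r$ property, with gain depending only on $r$, whose value is within $1/2$ of $s$ with probability at least $0.95$.

It remains to show that a sample hides level 1. Suppose we observe independent counts $Poi(\delta t_i^2)$. Write $poi(x,j)=e^{-x}x^j/j!$. The advantage of a single count is at most
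$$\sum_{j\ge0}\left|\int poi(\delta t^2,j)\,e^{2\mathrm it}f(t)\,dt\right| .$$
The integrands are entire and decay in horizontal strips, so we may replace $t$ by $t+\mathrm iy$, with $y>0$. We have $\sum_j|poi(\delta(t+\mathrm iy)^2,j)|=e^{2\delta y^2}$. Plancherel's theorem for $f_0$ gives $\int|f(t+\mathrm iy)|\,dt\le e^y$. The advantage is therefore at most $e^{2\delta y^2-y}$, which equals $e^{-1/(8\delta)}$ at $y=1/(4\delta)$.

Take $\delta=1/(24\log^{(r)}k)$. Each level-1 bit is then observed with advantage at most $R_0(\log^{(r-1)}k)^{-3}\le\delta_1$, so $s$ cannot be guessed with probability above $1/2+o(1)$. With high probability, the counts form a sample from $p$ of size at least $\delta m_2k/2$. An estimator with error $1/3$ on that many samples would guess $s$ with probability at least $0.85-o(1)$, a contradiction. $\square$

### 6.3 Proof of Theorem 4, part 2

We build a data set on which the support vector machine itself decodes the tower. Take $r=h+2$, and let $D$ be a large constant. Choose every $R_j$, and the number of copies of $s$, to be a multiple of $2D$. Take enough copies that level 1 has $n_1=\Theta(k)$ bits.

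**The data set.** There are $r+1$ groups of points, and group $j$ has $n_j=n_1/D^{j-1}$ points.

- The labels of group 1 are the level-1 bits.
- For $1\le j<r$, the points of group $j+1$ are divided evenly among the variables $z_l$ used to encode level $j+1$. For each variable, half of its points have label $+1$ and half have label $-1$.
- The labels of group $r+1$ are all $+1$.

Thus only the labels of group 1 are unknown.

Define linear maps $W_j:\mathbb R^{n_j}\to\mathbb R^{n_{j+1}}$ as follows. First form estimates of the level-$j$ bits. For $j=1$ these are the entries of the input, and for $j>1$ they are its block averages multiplied by $-2/\theta$. For $j<r$, apply the linear decoding step of Lemma 13, and divide by $\alpha_j$ once more. For $j=r$, assign the average of the estimates to every point of group $r+1$.

Between the normalized norms, all these maps have norm at most $\beta=2/(\theta\alpha_1^2)$, which does not depend on $D$. Their Euclidean operator norms are therefore at most $\beta/\sqrt D$.

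Put $\gamma=2\beta/\sqrt D$, and choose $D$ so that $2\gamma\le\alpha_1^3$. Let $G$ be the symmetric block tridiagonal matrix with diagonal $\gamma I$ and subdiagonal blocks $W_j$. Then $0\preceq G\preceq I$. So $G$ is the Gram matrix of points $x_1,\dots,x_n$ in the unit ball, where $n=\sum_jn_j$.

**The optimum reveals $s$.** Let $w_0$ minimize $\sum_i\ell(y_i\langle w,x_i\rangle)+|w|^2/2$, where the sum omits group $r+1$. The optimality conditions say that $w_0=\sum_ie_ix_i$, where $e_i=0$ on group $r+1$. On the other groups $y_ie_i\in[0,1]$, and this quantity equals $1$ if the margin is below one and $0$ if it is above one.

The scores are $u=Ge$. Writing superscripts for groups, and omitting terms that do not exist, we have
$$u^{j}=W_{j-1}e^{j-1}+\gamma e^j+W_j^{\mathsf T}e^{j+1}.$$
The last two terms together have normalized norm at most $2\gamma$. In particular $\|u^1\|\le2\gamma$, so $e^1$ approximates the level-1 bits with error at most $2\gamma$.

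On group $j+1\le r$, put $\tilde z=\alpha_ju^{j+1}$ and $\psi_i=y_i-2e_i$. Then $\psi_i\in[-1,1]$, and $\psi_i=\operatorname{sign}\tilde z_i$ whenever $|\tilde z_i|>\alpha_j$. Because the labels are balanced, the block averages of $\psi$ are those of $-2e$. Lemma 13 now applies inductively. It shows that the common score on group $r+1$ approximates $s$ with error at most $0.1$.

Now include group $r+1$ in the objective. Its Gram matrix is $\gamma I$. By strong convexity, the minimum increases by the total loss of $w_0$ on that group, up to an error of $\gamma n_{r+1}/2$. If we instead include the group with its features replaced by zero, the minimum increases by exactly $n_{r+1}$.

Since $\ell(s)-1=-s$, the difference between these two minima is within $0.6\,n_{r+1}$ of $-sn_{r+1}$, with probability at least $0.95$. Hence estimating both minima to within $n_{r+1}/10$ reveals $s$. Note that $n_{r+1}/n$ is a positive constant.

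**The learning curve reveals the optimum.** Consider either of these two data sets. For $t\in[0,1]$, let $w_t$ minimize $t\sum_i\ell(y_i\langle w,x_i\rangle)+|w|^2/2$, and let $\Lambda(t)$ be its average loss. The function $\Lambda$ is nonincreasing, with values in $[0,1]$. By the envelope theorem, the minimum at $t=1$ equals $n\int_0^1\Lambda(t)\,dt$. It therefore suffices to estimate $\Lambda$ to a small constant accuracy, at a constant number of points $t>0$.

Let $P$ be uniform on the labeled points $(\sqrt{t/M}\,x_i,y_i)$, for a large constant $M$, and let $m=Mn$. After rescaling, $\hat w$ minimizes
$$t\sum_i\frac{c_i}M\,\ell(y_i\langle w,x_i\rangle)+\frac{|w|^2}2,$$
where the $c_i$ are independent $Poi(M)$ variables. The Gram matrix is at most $I$, so strong convexity gives $|\hat w-w_t|^2\le\sum_i(c_i/M-1)^2$. Thus $|\mathrm{Risk}(m)-\Lambda(t)|\le M^{-1/2}$. Comparison with $w=0$ shows that the mean squared score is at most $2$.

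Suppose that $\mathrm{Risk}(m)$ could be estimated to within a sufficiently small constant from $m/\log^{(h)}m$ labeled examples. A constant number of runs, with medians taken to raise the success probability, would then recover $s$ with probability at least $0.9$. These runs use $O(n/\log^{(h)}n)=o(\delta_1n)$ uniformly random labels, because $\delta_1=(\log^{(h+1)}k)^{-2}$.

With high probability, such labels can be supplied by revealing each label independently with probability $\delta_1$. The features do not depend on $s$. This contradicts the hiding property of the tower. $\square$
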